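# Universal Domination of Equivariant Estimators in Wholly Robust Regression and Ratio Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Super heavy-tailed errors make a Bayesian regression wholly robust to outliers, and the slope is then commonly estimated from the posterior under a flat prior. With a single slope, classical admissibility theory suggests that little room is left for improvement. We show that, in regression through the origin with log-regularly varying errors, every equivariant estimator is universally dominated, including the posterior median. An explicit modification has a strictly larger probability of falling within $c$ of the slope, for every $c>0$ and every parameter value. This holds for each sample size $n\ge3$, whether or not the scale is known, and it carries over to finite population means and ratios. For a known scale and Student errors with $\nu$ degrees of freedom, the same conclusion is true if $\nu(n-1)<1$ and false if $\nu(n-1)>1$. For a known scale we also find the exact asymptotic size of the best possible improvement, which our modification attains.

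## 1 Introduction

A posterior distribution is wholly robust if it forgets an observation that moves to infinity. Desgagné (2015) obtained this property in the location-scale model by using log-regularly varying errors. Desgagné and Gagnon (2019) extended it to heteroscedastic regression through the origin and applied it to ratio estimation. They recommend changing only the error distribution and computing posterior estimates as usual, and their examples use priors that are flat in the slope. The theory has since been developed for multiple regression by Gagnon, Desgagné and Bédard (2020), Hamura, Irie and Sugasawa (2022) and Gagnon (2025).

These works describe the posterior when some observations are sent to infinity. We ask a different question. *If the errors do follow the wholly robust model, can the recommended estimate of the slope be beaten at every parameter value?*

With only one slope, one would not expect a Stein effect. Stein (1959), Brown (1966) and Brown and Fox (1974) proved that best equivariant procedures for one location parameter are admissible, under uniqueness and moment conditions. Maruyama and Strawderman (2020) proved admissibility of the usual estimator in dimensions one and two for spherically symmetric errors with unknown scale. Exceptions are known for given losses. Blackwell (1951) and Farrell (1964) treated cases where the best equivariant estimator is not unique, and Perng (1970) constructed examples where the moment conditions fail. These exceptions are the closest precedents of our results.

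Improvement under all losses at once is a much stronger requirement. Hwang (1985) called it universal domination and showed that it can be achieved over least squares in higher dimensions with multivariate Student errors. With normal errors and Euclidean distance, it is impossible in every dimension (Brown and Hwang, 1989).

We prove that super heavy tails produce universal domination in dimension one, and that no equivariant estimator escapes it. To our knowledge, this has not been shown before for any model with independent errors having a positive density and an unrestricted real parameter. The model is described in Section 2.1 and the tail condition in Section 2.2. Section 2.3 gives the domination result and its converse, and Section 2.4 measures the improvement. Finite populations are treated in Section 3. All proofs are in Section 5.

The mechanism is as follows. Suppose that one observation is accurate and all the others are outliers. The two closest ratios $y_i/x_i$ then typically belong to the accurate observation and to the mildest outlier, and an equivariant rule cannot tell which is which. The origin can, since a super heavy-tailed outlier is likely to be much larger than the slope. Breaking a tie in favour of the origin is the idea behind Blackwell's discrete example. In our setting there need be no exact tie, but whole robustness supplies near ties at all large scales.

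## 2 Universal Domination in Simple Linear Regression Through the Origin

### 2.1 Model

**(i)** Let $n\ge3$. We observe
$$Y_i=\beta x_i+\sigma|x_i|^\theta\varepsilon_i,\qquad i=1,\dots,n,$$
where $x_i\ne0$ and $\theta$ are constants, $\beta\in\mathbb R$ and $\sigma>0$. We put $r_i=Y_i/x_i$, $\sigma_i=|x_i|^{\theta-1}$ and $\zeta=\max_i\max(\sigma_i,1/\sigma_i)$.

**(ii)** The $\varepsilon_i$ are independent, with a symmetric, continuous and strictly positive density $f$. We write $H(z)=\mathbb P(|\varepsilon_1|>z)$.

**(iii)** An estimator is a measurable function $T$ of $r=(r_1,\dots,r_n)$. It is *location equivariant* if $T(r+u\mathbf 1)=T(r)+u$ for all $u$. It is *location-scale equivariant* if also $T(kr)=kT(r)$ for all $k>0$.

Posterior quantiles of $\beta$ are location equivariant whenever the prior is flat in $\beta$. They are location-scale equivariant under the priors $\pi\propto1$ and $\pi\propto1/\sigma$ used by Desgagné and Gagnon (2019). So are the classical ratio estimator and the usual *M*- and *S*-estimators.

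**Definition 1.** An estimator $T'$ *universally dominates* $T$ if
$$D(T',T):=\mathbb P_{\beta,\sigma}(|T'-\beta|\le c)-\mathbb P_{\beta,\sigma}(|T-\beta|\le c)$$
is nonnegative for all $c>0$ and all parameter values, and is not identically zero.

In that case, the risk of $T'$ is no larger than that of $T$ under any loss that is nondecreasing in the absolute error.

### 2.2 Super Heavy-Tailed Distributions

Following Desgagné (2015), $f$ is *log-regularly varying* if $u\mapsto e^uf(e^u)$ is regularly varying at infinity with index $-\rho$, for some $\rho\ge1$. An example is the log-Pareto-tailed normal (LPTN) density, which is normal on $[-\alpha,\alpha]$ and proportional to $|z|^{-1}(\log|z|)^{-\phi}$ elsewhere. Our main result needs a weaker condition.

**Definition 2.** For $\nu>0$ and $B\ge1$, the class $\mathcal F(\nu,B)$ consists of the densities in (ii) such that
$$B^{-1}k^{-1-\nu}f(z)\le f(kz)\le Bf(z)\qquad(z\ge0,\ k\ge1).\tag{1}$$

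The Student density with $\nu$ degrees of freedom belongs to $\mathcal F(\nu,1)$.

**Proposition 1.** *Let $f$ be log-regularly varying. For every $\nu>0$, there is a $B$ such that $f\in\mathcal F(\nu,B)$. Moreover, as $z\to\infty$,*
$$\frac{kf(kz)}{f(z)}\to1,\qquad \frac{zf(z)}{H(z)}\to0,\qquad H(z^{1+o(1)})\sim H(z)=z^{-o(1)},\tag{2}$$
*the first limit being locally uniform in $k>0$.*

### 2.3 Domination Results

Let $r_*$ be the ratio closest to zero and let $\Delta=\min_{i\ne j}|r_i-r_j|$. Given $M\ge18$ and $a\ge0$, we modify an estimator $T$ as follows:
$$T^*=\begin{cases}r_*&\text{if } M(a+|r_*|)<\min(\Delta,|T|),\\ T&\text{otherwise.}\end{cases}\tag{3}$$
Thus we report an observed ratio when its distance to zero is much smaller than both the original estimate and every gap between ratios.

**Theorem 1.** *Consider the model of Section 2.1 with $f\in\mathcal F(\nu,B)$ and $\nu(n-1)<1$. In particular, $f$ may be any log-regularly varying density and $n\ge3$ is arbitrary.*

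**(a)** *There is an $M_0$, depending only on $n,\nu,B,\zeta$, with the following property. If $T$ is location-scale equivariant, $M\ge M_0$ and $a=0$, then*
$$D(T^*,T)>0\qquad\text{for all }c>0,\ \beta\in\mathbb R,\ \sigma>0.$$

**(b)** *There is an $M_0$, depending only on $n,\nu,B,\zeta,f$, with the following property. If $T$ is location equivariant, $M\ge M_0$ and $a>0$, then*
$$D(T^*,T)>0\qquad\text{for all }c>0,\ \beta\in\mathbb R,\ 0<\sigma\le a.$$

In result (a), one rule improves all estimators, for all losses and all densities of the class. The rule does not involve $\theta$, so it tolerates a misspecified variance function as long as a bound on $\zeta$ is available. Result (b) covers posteriors with an arbitrary prior on $\sigma$. It also shows that the phenomenon is not caused by ignorance of $\sigma$.

There is no conflict with the classical admissibility theorems. The proof shows that the tail probabilities of every equivariant estimator are at least of order $H^{n-1}$, so their moment conditions fail.

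The modification keeps the resistance of $T$ to outliers, since $|T^*|\le|T|$. Suppose further that some ratios tend to infinity and move apart from one another, while at least three stay fixed. Then $r_*$ and $\Delta$ are eventually those of the nonoutliers. If $T$ converges to its value on the nonoutliers, so does $T^*$ with the same $M$ and $a$, unless the limit gives equality in the condition of (3).

The next result shows that the constant $1$ in the condition $\nu(n-1)<1$ of result (b) is sharp.

**Theorem 2.** *Consider the model of Section 2.1 with $\sigma$ known, and assume that*

**(i)** *$f(z)\le C(1+|z|)^{-1-\nu}$ for some $C$, with $\nu(n-1)>1$;*

**(ii)** *for almost every sample, the likelihood has a unique maximiser $T$ in $\beta$.*

*If $D(T',T)\ge0$ for all $c$ and $\beta$, then $T'=T$ almost everywhere. Condition (ii) holds for the normal density and for every Student density.*

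With a known scale, the three models compared by Desgagné and Gagnon (2019) therefore behave differently:

- Under normal errors, the classical estimator is never universally dominated.
- Under Student errors, all equivariant estimators are dominated when $n<1+1/\nu$, but the posterior mode is not when $n>1+1/\nu$.
- Under log-regularly varying errors, all equivariant estimators are dominated for every $n$.

The threshold is in line with the connection between admissibility and recurrence (Eaton, 1992). A symmetric random walk whose steps have tail index $\nu(n-1)$ is transient when that index is below one.

### 2.4 Size of the Improvement

Let $p_i=\mathbb P(|r_i-\beta|\le c)$ and
$$\kappa=\frac1{n-1}\sum_{i<j}\min(p_i,p_j).$$
For known $\sigma$, let $T_c$ be the centre of the interval of length $2c$ with the highest posterior probability under a flat prior (the leftmost one, in case of ties). It maximises $\mathbb P(|T-\beta|\le c)$ among location equivariant estimators.

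We also use the double-log-Pareto densities of Desgagné and Gagnon (2019),
$$f_\tau(z)=\frac{\phi\,\tau^\phi}{2(|z|+e^\tau)\,[\log(|z|+e^\tau)]^{\phi+1}},\qquad \tau>0,$$
where $\phi>0$ is fixed. Since $0\le-zf_\tau'(z)/f_\tau(z)\le1+(\phi+1)/\tau$, they belong to $\mathcal F(1/n,1)$ for $\tau\ge n(\phi+1)$. A single $M$ in Theorem 1(a) therefore serves for all such $\tau$.

**Theorem 3.** *Let $f$ be log-regularly varying and nonincreasing on $[0,\infty)$. Fix $\sigma$, $c$, $M$ and $a$.*

**(a)** *For every location equivariant $T$,*
$$\liminf_{|\beta|\to\infty}\frac{D(T^*,T)}{H(|\beta|)^{n-1}}\ge\kappa .$$

**(b)** *With the supremum taken over all estimators,*
$$\limsup_{R\to\infty}\ \sup_{T'}\ \frac1{2R\,H(R)^{n-1}}\int_{-R}^RD(T',T_c)\,d\beta\le\kappa .$$

**(c)** *Take instead $f=f_\tau$ and $a=0$, and define $c=c_\tau$ by $H(c/\sigma)=1-1/n$. As $\tau\to\infty$,*
$$D(T^*,T)\ge\tfrac12(1-1/n)^{n-1}-o(1),$$
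*uniformly over location equivariant $T$ and $|\beta|\le\sqrt\tau\,c$.*

By results (a) and (b), the rule (3) applied to $T_c$ achieves asymptotically the largest average gain that any estimator can achieve, including the constant.

For the LPTN model, the gain decays only like $(\log|\beta|)^{-(\phi-1)(n-1)}$. It is nevertheless numerically tiny for $\alpha=1.96$ and moderate $n$, because $H\le0.05$ in the tails. Result (c) shows that it need not be small for other wholly robust models. For every $n$, it can exceed $1/(2e)\approx0.18$ over a range of slopes much wider than $c$, with no loss anywhere else.

## 3 Finite Population Means and Ratios

Suppose that the model holds for all $N>n$ units of a population, that the $x_i$ are positive and known, and that units $1,\dots,n$ are sampled. An estimator $T$ of the slope gives the predictor
$$\widehat Q(T)=\frac{\sum_{i\le n}Y_i+T\sum_{i>n}x_i}{\sum_{i\le N}x_i}\qquad\text{of}\qquad Q=\frac{\sum_{i\le N}Y_i}{\sum_{i\le N}x_i}.$$
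The classical ratio estimator is of this form, with $T=\sum_{i\le n}Y_i/\sum_{i\le n}x_i$.

**Proposition 2.** *In either case of Theorem 1, assume also that $f$ is nonincreasing on $[0,\infty)$. Then, for all $c>0$ and the same parameter values,*
$$\mathbb P(|\widehat Q(T^*)-Q|\le c)>\mathbb P(|\widehat Q(T)-Q|\le c).$$

Multiplying by the population mean of $x$ gives the same conclusion for the population mean of $y$. The constant $M_0$ depends neither on $N$ nor on the unsampled units.

## 4 Conclusion

The tails that make a posterior wholly robust also make every equivariant estimator of a single slope universally dominated. The improvement comes from samples in which all observations but one are outliers. Its size is governed by the probability of such samples, so the result is mainly of structural interest for the LPTN model, while it can be substantial for heavier tails.

We have not optimised $M_0$, and we make no claim at the boundary $\nu(n-1)=1$. Theorem 2 uses a known scale. It does not decide whether all location-scale equivariant estimators are universally dominated under Student errors with $\nu(n-1)>1$.

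## 5 Supplementary Material: Proofs

Dividing $r,\beta,c,a$ and the estimators by $\sigma$, we may assume that $\sigma=1$. In Theorem 1(b) we then have $a\ge1$. The variable $Z_i=r_i-\beta$ has density $f_i(z)=f(z/\sigma_i)/\sigma_i$. We write
$$X=T-\beta=T(Z),\qquad b=|\beta|,\qquad p(c)=1-H(c).$$

Let $V$ denote the sample up to translation. For any index $i$, it has coordinates $V_l=r_l-r_i$, $l\ne i$, and the Lebesgue measure $dV$ does not depend on the choice of $i$. The gap $\Delta$ and the differences $T-r_i$ are functions of $V$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $n,\nu,B,\zeta$, unless stated otherwise. They never depend on $M$ or $T$. For $f\in\mathcal F(\nu,B)$, (1) gives
$$f_i\asymp f,\qquad f(z')\lesssim f(z)\ \text{ if }|z'|\ge|z|/4.\tag{4}$$
Integrating (1) gives
$$H(kz)\ge B^{-1}k^{-\nu}H(z)\quad(k\ge1),\qquad zf(z)\lesssim H(z).\tag{5}$$
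When $\nu(n-1)<1$, it follows that
$$\int_0^{3b}H(s/2)^{n-2}\,ds\lesssim b\,H(b)^{n-2}.\tag{6}$$

### 5.1 Proof of Proposition 1

Put $h(u)=e^uf(e^u)$. The first limit in (2) follows from the uniform convergence theorem for $h$. Hence $f$ is regularly varying with index $-1$, and Potter's bounds give (1) for large $z$. Continuity and positivity extend (1) to all $z$, with a larger $B$.

By Karamata's theorem, $H(e^u)=2\int_u^\infty h$ is regularly varying with index $1-\rho$, and $uh(u)/H(e^u)$ is bounded as $u\to\infty$. This gives the rest of (2). For these standard results, see Bingham, Goldie and Teugels (1987, Section 1.5). ∎

### 5.2 Proof of Theorem 1

We have $D(T^*,T)=\mathbb P(\mathcal G)-\mathbb P(\mathcal L)$, where
$$\mathcal G=\{|T^*-\beta|\le c<|T-\beta|\},\qquad \mathcal L=\{|T-\beta|\le c<|T^*-\beta|\}.$$
We begin with three lemmas. In each, $T$ is location equivariant and $f\in\mathcal F(\nu,B)$ with $\nu(n-1)<1$.

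**Lemma 1.** *For every index $m$ and all $t_j\ge0$,*
$$\mathbb P\Big(|X|\le2c,\ |Z_m|=\min_j|Z_j|,\ |Z_j|\ge t_j\text{ for all }j\ne m\Big)\lesssim p(c)\prod_{j\ne m}H(t_j).$$

*Proof.* Use the coordinates $Z_m$ and $V_j=Z_j-Z_m$. On the event, $|Z_j|\ge\max(t_j,|V_j|/2)$. Therefore $f_j(Z_j)\lesssim f(\max(t_j,|V_j|))$, by (4).

Given $V$, the condition $|X|\le2c$ confines $Z_m$ to an interval of length $4c$. Its $f_m$-mass is $\lesssim p(c)$, because $f\le Bp(c)/(2c)$ outside $[-c,c]$. Finally,
$$\int f(\max(t_j,|v|))\,dv=2t_jf(t_j)+H(t_j)\lesssim H(t_j).\qquad∎$$

For the second lemma, fix $t\ge4M(a+b+c)$ and $A\ge2$. For $i<j$, put $V_l=r_l-r_i$ and list the numbers $|V_l|$, $l\ne i$, in increasing order. Let $\Omega_{ij}$ be the set on which $|V_j|$ comes first, $|V_j|>t$, and each later term exceeds $A$ times its predecessor. Define also
$$q_i(V)=\int_{-c}^cf_i(z)\prod_{l\ne i}f_l(z+r_l-r_i)\,dz .$$

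**Lemma 2.** *We have*
$$\mathbb P(\mathcal G)\ge\sum_{i<j}\int_{\Omega_{ij}}\min(q_i,q_j)\,dV.\tag{7}$$
*In particular, $\mathbb P(\mathcal G)\gtrsim p(c)H(t)^{n-1}$.*

*Proof.* Let $\mathcal G_i=\{|Z_i|\le c,\ \Delta>t,\ |T-r_i|\ge t/2\}$. These events are disjoint, since $t>2c$. On $\mathcal G_i$ we have $M(a+|r_i|)\le t/4$. Hence $r_*=r_i$ and $|T|>t/4$, so that $T^*=r_i$. Also $|T-\beta|\ge t/2-c>c$. Thus $\mathcal G_i\subset\mathcal G$, and
$$\mathbb P(\mathcal G)\ge\int_{\Delta>t}\ \sum_iq_i\,\mathbf 1\{|T-r_i|\ge t/2\}\,dV.$$

On $\Omega_{ij}$, the unique closest pair is $\{i,j\}$ and $\Delta=|V_j|>t$. The sets $\Omega_{ij}$ are therefore disjoint, and on $\Omega_{ij}$ at least one of $r_i,r_j$ is at distance $t/2$ or more from $T$. This proves (7).

Now take $A=2$. By (4), $\min(q_i,q_j)\gtrsim p(c)\prod_{l\ne i}f(V_l)$ on $\Omega_{ij}$. Fix one ordering of the $|V_l|$ and integrate from the largest to the smallest, using
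$$\int_{|v|>u}f(v)H(2|v|)^m\,dv\gtrsim\int_{|v|>u}f(v)H(|v|)^m\,dv=\frac{H(u)^{m+1}}{m+1}$$
for $m=0,\dots,n-2$. This gives the second assertion. ∎

**Lemma 3.** *The event $\mathcal L$ is empty unless $c<2b$ and $a<b$. With $w=\min(\Delta,3b)/M$, it is contained in the union of the events*
$$\mathcal L_i=\{|X|\le c,\ a+|\beta+Z_i|<w\}.$$
*Moreover,*
$$\mathbb P(|\beta+Z_i|<3w)\lesssim M^{-1}\,bf(b)\,H(b)^{n-2}.\tag{8}$$

*Proof.* On $\mathcal L$ we have $T^*=r_i$ for some $i$ with $|Z_i|>c$, and
$$M(a+|r_i|)<|T|\le b+c<b+|Z_i|\le2b+|r_i|.$$
Hence $|r_i|<b/2$, $|T|<3b$, $c<2b$ and $a<b$. Together with (3), this gives the first two assertions.

Let $\Delta_i\ge\Delta$ be the smallest gap among the ratios other than $r_i$. It is independent of $Z_i$. Since $3w\le b/2$, the event in (8) confines $Z_i$ to an interval of length $6\min(\Delta_i,3b)/M$ on which $f_i\lesssim f(b)$.

If $\Delta_i>s$, at least $n-2$ of the other $|Z_j|$ exceed $s/2$. Thus $\mathbb P(\Delta_i>s)\lesssim H(s/2)^{n-2}$, and (6) yields $\mathbb E\min(\Delta_i,3b)\lesssim bH(b)^{n-2}$. ∎

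If $\mathcal L$ is empty, Lemma 2 already gives $D(T^*,T)>0$. Otherwise, Lemma 3 allows us to take $t=16Mb$ in Lemma 2, and (5) gives
$$\mathbb P(\mathcal G)\gtrsim M^{-\nu(n-1)}\,p(c)H(b)^{n-1}.$$
Because $\nu(n-1)<1$, the theorem follows for all large $M$ once we show that
$$\mathbb P(\mathcal L_i)\lesssim M^{-1}p(c)H(b)^{n-1}.\tag{9}$$

*Proof of Result (a).* Regard $\mathcal L_i$ as a set of values of $Z$. Then
$$\begin{aligned}
\mathbb P(Z\in\mathcal L_i)&\overset{a}{\lesssim}\int_1^2\mathbb P(Z/k\in\mathcal L_i)\,dk\\
&\overset{b}{\le}\frac{16}{b}\,\mathbb E\big[w\,\mathbf 1\{|X|\le2c,\ |Z_i|\ge b/2\}\big]\\
&=\frac{16}{Mb}\int_0^{3b}\mathbb P(\Delta>s,\ |X|\le2c,\ |Z_i|\ge b/2)\,ds\\
&\overset{c}{\lesssim}\frac{p(c)H(b/2)}{Mb}\int_0^{3b}H(s/2)^{n-2}\,ds .
\end{aligned}$$

In step $a$, the densities of $Z$ and $Z/k$ are comparable, by (4).

For step $b$, suppose that $Z/k\in\mathcal L_i$ for some $k\in[1,2]$. Scale equivariance gives $|X|\le2c$. We also have $|\beta+Z_i/k|<w(Z/k)\le w(Z)\le b/2$, and hence $|Z_i|\ge b/2$. The monotone map $k\mapsto Z_i/k$ has derivative at least $b/8$ in absolute value. The set of such $k$ therefore has length at most $16w/b$.

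In step $c$, all the $|Z_j|$ except the smallest exceed $s/2$, and the largest is at least $b/2$. We apply Lemma 1 and sum over the indices of the smallest and the largest.

Inequality (9) now follows from (5) and (6). ∎

*Proof of Result (b).* Constants may now depend on $f$. If $c\ge1$, then $p(c)\asymp1$, and (9) follows from (8) and (5).

Let $c<1$, so that $p(c)\asymp c$. Fix $V$, which determines $w$, and use $X$ as the remaining coordinate. By (4), continuity and positivity, the joint density varies by a bounded factor as $X$ ranges over $[-1,1]$.

If the section of $\mathcal L_i$ at $V$ is nonempty, then $w>a\ge1$. Consequently $|\beta+Z_i|<w+2<3w$ for every $X\in[-1,1]$. The section has length at most $2c$, so integration over $V$ gives
$$\mathbb P(\mathcal L_i)\lesssim c\,\mathbb P(|\beta+Z_i|<3w).$$
Again (8) and (5) give (9). ∎

### 5.3 Proof of Theorem 2

Write $\ell(u)=\prod_if_i(r_i-u)$ for the likelihood. We first record a bound that is also used in Section 5.4. Suppose that $f\lesssim g$ with $g\in\mathcal F(\nu,B)$, and put $W_i=\prod_{l\ne i}g(r_l-r_i)$, so that $\int W_i\,dV=1$. If $r_i$ is the ratio nearest to $u$, then $|r_l-u|\ge|r_l-r_i|/2$ for all $l$. Therefore
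$$\ell(u)\lesssim g(u-r_i)\,W_i.\tag{10}$$
With $V_l=r_l-r_i$, we also have
$$\min(W_i,W_j)\le\sqrt{W_iW_j}=g(V_j)\prod_{l\ne i,j}\sqrt{g(V_l)\,g(V_l-V_j)}.\tag{11}$$

Since $n\ge3$, we may decrease $\nu$ so that $1/(n-1)<\nu<1$. Take $g(z)=(\nu/2)(1+|z|)^{-1-\nu}$, and let constants depend on $f$. The quantities
$$\lambda(u)=\ell(T+u),\qquad\Lambda(s)=\sup_{|u|\ge s}\lambda(u),\qquad I=\int_0^\infty\Lambda(s)\,ds$$
depend on the sample only through $V$. Note that $|u|\lambda(u)\le I$.

**Step 1: $\int I\,dV<\infty$.** By (10), $\Lambda\lesssim\sum_iW_i$, which handles $s\le1$. Let $|u|\ge s>1$, and note that $\lambda(u)=\min(\ell(T),\ell(T+u))$.

If $T$ or $T+u$ is at distance at least $s/3$ from all ratios, then $\lambda(u)\lesssim g(s)\sum_iW_i$. Otherwise their nearest ratios satisfy $|r_i-r_j|\ge s/3$, and $\lambda(u)\lesssim\min(W_i,W_j)$. Since $0<\nu<1$,
$$\int\sqrt{g(v)g(v-y)}\,dv\le\int|v(v-y)|^{-(1+\nu)/2}\,dv\lesssim|y|^{-\nu}.$$
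By (11), we obtain $\int\Lambda(s)\,dV\lesssim g(s)+s^{-\nu(n-1)}$, which is integrable over $s>1$.

**Step 2: reduction to a Bayes regret.** We use the method of Blyth (1951), with $h_R(u)=(1-|u|/R)_+$. Integrate the inequality $D(T',T)\ge0$ against $h_R(\beta)\,d\beta$, divide by $2c$ and let $c\to0$. Since $\sup_{|u|\le R}\ell(u)$ is integrable in $r$, dominated convergence gives
$$\int h_R(T')\ell(T')\,dr\ge\int h_R(T)\ell(T)\,dr.$$
With $S_R=\sup_uh_R(u)\ell(u)$, this implies
$$\int[S_R-h_R(T')\ell(T')]\,dr\le J_R:=\int[S_R-h_R(T)\ell(T)]\,dr.$$
The integrand on the left is nonnegative and tends to $\ell(T)-\ell(T')$ as $R\to\infty$. If $J_R\to0$, then Fatou's lemma and condition (ii) give $T'=T$ almost everywhere.

**Step 3: $J_R\to0$.** In the coordinates $V$ and $t=T$, we have $J_R=\iint e_R(t)\,dt\,dV$, where
$$e_R(t)=\sup_u\,[h_R(t+u)\lambda(u)-h_R(t)\lambda(0)]\ge0.$$
Fix $V$ such that $I<\infty$ and the maximiser is unique.

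For $|t|\ge R$, we have $e_R(t)\le\min(\Lambda(|t|-R),I/R)$. The integral over these $t$ is thus at most $2I$, and it tends to zero.

For $t=R\xi$ with $|\xi|<1$,
$$R\,e_R(R\xi)\le\sup_u\big[\,|u|\lambda(u)-R(1-|\xi|)(\lambda(0)-\lambda(u))\big]\le I.$$
The supremum tends to zero, because $\Lambda(\delta)<\lambda(0)$ for every $\delta>0$. The integral over $|t|<R$ is therefore also at most $2I$ and tends to zero. Step 1 and dominated convergence now give $J_R\to0$.

**Step 4: condition (ii).** It is clear for the normal density. For the Student density with $\nu$ degrees of freedom, the function $r\mapsto\max_u\log\ell(u)$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability, its $i$th partial derivative equals
$$-\frac{(\nu+1)(r_i-u)}{\nu\sigma_i^2+(r_i-u)^2}$$
for every maximiser $u$. Two maximisers $u\ne u'$ would force $(r_i-u)(r_i-u')=\nu\sigma_i^2$ for all $i$. Then $r$ lies on one of $2^n$ smooth surfaces parametrised by $(u,u')$. These are null sets, since $n\ge3$. ∎

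### 5.4 Proof of Theorem 3

For results (a) and (b), choose $\nu<1/(n-1)$ in Proposition 1, and let constants depend on $f$ and $c$.

*Proof of Result (a).* By Lemma 3 and (2), $\mathbb P(\mathcal L)=o(H(b)^{n-1})$. Take $t=4M(a+b+c)$ in Lemma 2, so that $H(t)\sim H(b)$.

Let $\eta>0$. On $\Omega_{ij}$, the arguments of the $n-1$ tail factors of $q_i$, and those of $q_j$, have absolute values $|V_l|(1+O(1/A+c/t))$, $l\ne i$. By (2), if $A$ is large and then $b$ is large,
$$\min(q_i,q_j)\ge(1-\eta)\min(p_i,p_j)\prod_{l\ne i}f(V_l)\qquad\text{on }\Omega_{ij}.\tag{12}$$

Regard the $V_l$ as independent variables with density $f$. Given that all exceed $t$ in absolute value, the probability that some two absolute values are within a factor $A$ of each other is at most
$$n^2\sup_{v\ge t}\frac{H(v)-H(Av)}{H(t)}\to0.$$
By symmetry between the indices,
$$\int_{\Omega_{ij}}\prod_{l\ne i}f(V_l)\,dV\sim\frac{H(t)^{n-1}}{n-1}.\tag{13}$$
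We insert (12) and (13) in (7) and let $\eta\to0$. ∎

*Proof of Result (b).* Let $\Gamma(d)=\int_{d-c}^{d+c}\ell(u)\,du$. Then $T_c$ maximises $\Gamma$, and
$$P_c:=\mathbb P(|T_c-\beta|\le c)=\int\Gamma(T_c)\,dV.$$
By (10) with $g=f$, we have $\Gamma(d)\lesssim f(d-r_i)W_i$ when $r_i$ is the ratio nearest to $d$. For every estimator $T'$,
$$\int_{-R}^R\mathbb P_\beta(|T'-\beta|\le c)\,d\beta\le\int\sup_{|d|\le R+c}\Gamma(d)\,dr=\iint\sup_{|d-y|\le R+c}\Gamma(d)\,dy\,dV,\tag{14}$$
where in the last integral one representative sample is fixed for each $V$.

Put $s=RH(R)^n$. By (2), $s=R^{1-o(1)}$ and $H(s/2)\sim H(R)$. We bound the last supremum by the sum of the suprema over three sets of points $d$.

*Points within $s$ of $T_c$.* They contribute at most $2(R+c+s)P_c$ to (14).

*Points at distance at least $\sqrt s$ from all ratios.* They contribute $O(Rf(\sqrt s)+1)=O(R^{2/3})$.

*The remaining points.* Let $m_i$ be the supremum of $\Gamma$ over the points whose nearest ratio is $r_i$ and which lie within $\sqrt s$ of it. For each $i$, such points affect only a set of $y$ of length at most $2(R+c+\sqrt s)$.

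If $T_c$ is at distance at least $\sqrt s$ from all ratios, then $\Gamma(d)\le\Gamma(T_c)\lesssim f(\sqrt s)\sum_iW_i$. This again contributes $O(R^{2/3})$. Otherwise, let $r_j$ be the ratio nearest to $T_c$. A remaining point $d$ with nearest ratio $r_i$ then satisfies $\Gamma(d)\le\min(m_i,m_j)$, and $|r_i-r_j|>s-2\sqrt s>s/2$.

Combining these bounds, we obtain, uniformly in $T'$,
$$\frac1{2R}\int_{-R}^RD(T',T_c)\,d\beta\le(1+o(1))\sum_{i<j}\int_{|r_i-r_j|>s/2}\min(m_i,m_j)\,dV+o(H(R)^{n-1}).\tag{15}$$

Fix $i<j$ and $A\ge2$, and put $V_l=r_l-r_i$. For $|v|\le(A+1)|z|$, (1) gives $f(v)\le C_Af(z)|z/v|^{1+\nu}$, with $C_A$ depending on $A$. Since $\nu<1$, it follows that, as $|z|\to\infty$,
$$\int_{|v|\le A|z|}\sqrt{f(v)f(v-z)}\,dv=O(|z|f(z))=o(H(|z|)).$$
The same integral over $|v|>A|z|$ is $O(H(|z|))$. Now $m_i\lesssim W_i$ and $m_j\lesssim W_j$. By (11), the part of the integral in (15) where $|V_l|\le A|V_j|$ for some $l\ne i,j$ is therefore $o(H(s/2)^{n-1})$.

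On the rest, we use (2) and the fact that no interval of length $2c$ has $f_i$-mass above $p_i$, which holds because $f$ is unimodal. For any $\eta>0$, if $A$ and then $R$ are large,
$$\min(m_i,m_j)\le(1+\eta)\min(p_i,p_j)\prod_{l\ne i}f(V_l).$$
In this region $|V_j|$ exceeds $s/2$ and is the smallest of the $|V_l|$. The product thus integrates to at most $H(s/2)^{n-1}/(n-1)$. We substitute in (15) and let $\eta\to0$. ∎

*Proof of Result (c).* The lemmas apply with $\nu=1/n$ and $B=1$, so their constants do not depend on $\tau$. We have
$$H(z)=\Big[\frac{\tau}{\log(z+e^\tau)}\Big]^\phi,\qquad \sup_z zf_\tau(z)\le\frac{\phi}{2\tau}.$$
By Lemma 3, $\mathbb P(\mathcal L)\to0$ uniformly.

The definition of $c$ gives $\log(c+e^\tau)=\tau(1-1/n)^{-1/\phi}$, so that $c/e^\tau\to\infty$. Take $t=\tau c$. For large $\tau$, it exceeds $4M(b+c)$ whenever $b\le\sqrt\tau\,c$. Moreover,
$$c/t\to0,\qquad p_i\to1/n,\qquad H(t)\to1-1/n,\qquad \sup_{v>0}\,[H(v)-H(Av)]\to0.$$
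Also $kf_\tau(kz)/f_\tau(z)\to1$, uniformly in $z\ge t$ and locally uniformly in $k$. Hence (12) and (13) hold as $\tau\to\infty$. Since $\kappa\to1/2$, (7) gives the result. ∎

### 5.5 Proof of Proposition 2

Let $x_u=\sum_{i>n}x_i$, $x_+=\sum_{i\le N}x_i$ and $E=\sum_{i>n}(Y_i-\beta x_i)$. Then
$$\widehat Q(T)-Q=\frac{x_u(T-\beta)-E}{x_+}.$$
The variable $E$ is independent of the sample. It is symmetric and unimodal, since convolution preserves this pair of properties (Wintner, 1938).

Consequently $\mathbb P(|x_uv-E|\le cx_+)$ is an even, continuous, nonincreasing function of $|v|$, positive at zero and vanishing at infinity. It can be written as $\int\mathbf 1\{|v|\le c'\}\,\mu(dc')$ for a nonzero finite measure $\mu$ on $(0,\infty)$. Integrating the strict inequality of Theorem 1 with respect to $\mu$ completes the proof. ∎
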